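# Linear Rules and Transitivity: Two Steps That Cannot Be Taken

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear existential rules are known to tolerate transitivity. Baget, Bienvenu, Mugnier and Rocher showed how to rewrite a conjunctive query into Datalog under such rules, provided that the rules contain no constant and that either the query is atomic or the rule set is safe. We prove that neither proviso can be dropped. First, if a single constant is allowed in rule heads, atomic query entailment is undecidable, even for a fixed query and a fixed rule set of arity three. Second, for constant-free rules of arity three that need not be safe, no algorithm computes Datalog rewritings. This holds for path queries under one fixed rule set, and for one fixed two-atom query under varying rule sets. In both cases the rewritings exist, but their size has no computable bound. The second result refutes the suggestion of Baget et al. that safety could be removed by a finer termination proof.

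## 1 Introduction

In ontology-based data access, a query is evaluated over a set of facts together with an ontology, which is often written as a set of existential rules. A standard way to answer such a query is to compile it with the rules into a Datalog program that does not depend on the data. *Linear* rules, whose body is a single atom, are especially well suited to this approach. However, they cannot state that a relation is transitive.

Transitivity is hard to add. It makes atomic query entailment undecidable for guarded rules [Gottlob et al., 2013]. Amarilli et al. [2018] proved that it is compatible with frontier-one rules, but that query entailment is undecidable when it is combined with disjunctive inclusion dependencies. For linear rules, Baget et al. [2015] gave a rewriting algorithm and obtained NL data complexity. They assume that rules contain no constant. To ensure termination, they also assume that the conjunctive query (CQ) is atomic or that the rule set satisfies a *safety* condition.

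Both assumptions look technical. Constants do no harm to the rewriting of linear rules alone, and Baget et al. expected that a better termination argument would make safety unnecessary. To our knowledge, the strongest lower bound so far is in a recent draft by Feier et al. [2026], who reduce from lossy counter machines to show that CQ entailment is Ackermann-hard without safety. That bound leaves room for a terminating rewriting algorithm.

In this paper, we show that both assumptions are necessary. First, one constant makes atomic CQ entailment undecidable, for a fixed rule set of arity three (Theorem 1). If larger arities are allowed, the constant need occur only once in the whole rule set (Corollary 1). Second, without constants and without safety, rewritings cannot be computed (Theorem 2 and Corollary 2). This holds for Datalog and for every other target language that can be evaluated in polynomial space in the data.

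| Constants in rules | Rules and query | Outcome |
|---|---|---|
| none | atomic query, or safe rules | computable rewriting, NL in data [Baget et al., 2015] |
| one | atomic query, arity 2 | PTime-hard in data (Proposition 4) |
| one | atomic query, arity 3 | undecidable (Theorem 1) |
| none | two-atom query, arity 3 | rewriting not computable (Theorem 2) |

Several ingredients come from earlier work. Passing through a constant to obtain the product of two unary predicates is an idea from description logics [Rudolph et al., 2008]. Reading query rewriting as the run of a lossy machine is the idea of Feier et al. [2026]. Restarting a lossy computation with a growing budget is due to Mayr [2003]. The latter technique by itself only excludes targets such as finite automata, so we add a compression step and a diagonalization to reach arbitrary Datalog programs. The longer proofs are in the appendix.

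## 2 Preliminaries

A *fact base* is a finite set of atoms without variables. CQs are Boolean and may contain constants. We write a rule as $B\to H$, where the variables that occur only in $H$ are existentially quantified. Models are viewed as sets of atoms. Recall that $\mathcal F,\mathcal R\models Q$ iff $Q$ maps into some finite stage of the chase.

A rule is *linear* if its body and head are single atoms without constants. Variables may be repeated. It is *$c$-linear* if we further allow the constant $c$ in the head. A *transitivity rule* has the form $p(x,y)\wedge p(y,z)\to p(x,z)$. Adding transitivity rules gives the classes *linear+trans* and *$c$-linear+trans*.

A rule $B\to H$ with one body atom and several head atoms abbreviates the rule $B\to m(\vec v)$ and the rules $m(\vec v)\to a$ for $a\in H$. Here $m$ is fresh and $\vec v$ lists the variables of $H$. This does not affect entailment over the other predicates, since $m$ can be interpreted as the set of tuples satisfying $H$. The heads that we abbreviate have at most three variables.

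A *Datalog rewriting* of $Q$ w.r.t. $\mathcal R$ is a Datalog program that derives its goal from $\mathcal F$ iff $\mathcal F,\mathcal R\models Q$, for every fact base $\mathcal F$ over the predicates of $\mathcal R$. Theorems 3 and 4 of Baget et al. [2015] state that if $\mathcal R$ is linear+trans, and $Q$ is atomic or $\mathcal R$ is safe, then such a rewriting can be computed and entailment is in NL in data complexity. Roughly, safety means that each predicate passes only one pair of its positions on to transitive predicates. Our proofs do not use its definition.

To cover other target languages, we call *evaluator* an algorithm $E$ that takes a binary string $\Pi$ and a fact base $\mathcal F$, always accepts or rejects, and uses space polynomial in $|\mathcal F|$ for each fixed $\Pi$. The polynomial may depend on $\Pi$ in any way. An *$E$-rewriting* of $Q$ w.r.t. $\mathcal R$ is a string $\Pi$ such that $E$ accepts $(\Pi,\mathcal F)$ iff $\mathcal F,\mathcal R\models Q$, again for all $\mathcal F$ over the predicates of $\mathcal R$. Datalog, its stratified and disjunctive extensions, and second-order logic all have evaluators.

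## 3 Combining Linear Rules, Transitivity and a Constant

**Theorem 1.** *For every recursively enumerable language $L$, there are a $c$-linear+trans rule set $\mathcal R_L$ of arity at most three, a ground atom $Q$, and a computable map $w\mapsto\mathcal F_w$ such that $\mathcal F_w,\mathcal R_L\models Q$ iff $w\in L$. Hence atomic CQ entailment is undecidable for some fixed $c$-linear+trans rule set and query.*

We first show that a constant gives access to certain joins. We then use these joins to simulate a Turing machine.

### 3.1 Monadic Rules

A rule is *monadic* if it has one of the forms
$$(\wedge)\quad A(x)\wedge B(x)\to C(x),\qquad\qquad(\exists)\quad r(x,y)\wedge B(y)\to C(x).$$

**Example 1.** Let $t$ be transitive. The rules
$$A(x)\to t(x,c),\qquad B(x)\to t(c,x),\qquad t(x,x)\to C(x)\tag{1}$$
entail $(\wedge)$, because an element of both $A$ and $B$ lies on a $t$-cycle through $c$.

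Let $\mathcal R$ consist of linear, transitivity and monadic rules. We define $\mathcal R^c$ in two stages. First, replace each rule $(\exists)$ by
$$\begin{array}{lll}r(x,y)\to t(c,x),& r(x,y)\to t(x,y),& B(y)\to t(y,c),\\ t(x,x)\to G(x),& r(x,y)\to D(x),& G(x)\wedge D(x)\to C(x).\end{array}\tag{2}$$
Then replace each rule $(\wedge)$, including the new ones, by (1). In every replacement $t$, $G$ and $D$ are fresh, and $t$ is declared transitive.

A model of $\mathcal R$ is *separated* if, for each rule $(\exists)$, no element with an $r$-successor has an $r$-predecessor or belongs to $B$.

**Proposition 1.** *We have $\mathcal R^c\models\mathcal R$. Conversely, every separated model $I$ of $\mathcal R$ in which $c$ does not occur extends to a model of $\mathcal R^c$ whose only new atoms over the predicates of $\mathcal R$ have the form $s(c,\dots,c)$.*

*Proof:* Under (2), the atoms $r(x,y)$ and $B(y)$ give the $t$-cycle $x,y,c,x$, and hence $C(x)$. Together with Example 1, this proves the first claim.

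For the second, add $s(c,\dots,c)$ to $I$ for every predicate $s$ of $\mathcal R$. Rule bodies are connected and constant-free, so each match lies entirely in $I$ or entirely at $c$. We therefore still have a model of $\mathcal R$.

For (2), let $D$ be the set of elements with an $r$-successor. Let $t$ be the transitive closure of $(\{c\}\times D)\cup r\cup(B\times\{c\})$, and let $G$ be the set of elements with a $t$-loop. Note that $c$ belongs to $G$, $D$ and $C$. Now take $x\in G\cap D$ with $x\ne c$. By separation $x\notin B$, so a cycle through $x$ leaves it by an edge $r(x,y)$ with $y\neq c$. By separation again $y$ has no $r$-successor, so the cycle continues to $c$ and $y\in B$. Thus $x\in C$.

For (1), interpret $t$ as $A\times B$. This relation is transitive. It satisfies the first two rules because $c\in A\cap B$. It satisfies the third because its loops are the elements of $A\cap B$. □

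**Proposition 2.** *From $\mathcal R$ one can compute a $c$-linear+trans set $\mathcal R^*$ whose new predicates have arity at most three, such that $\mathcal F,\mathcal R\models Q$ iff $\mathcal F,\mathcal R^*\models Q$. This holds for all fact bases $\mathcal F$ and ground atoms $Q$ that use only predicates of $\mathcal R$ and do not mention $c$.*

*Proof:* Obtain $\mathcal R_1$ by replacing each rule $(\exists)$ with
$$r(x,y)\to r_1(x,u)\wedge r_2(u,y),\qquad r_2(u,y)\wedge B(y)\to B'(u),\qquad r_1(x,u)\wedge B'(u)\to C(x),$$
where $r_1,r_2,B'$ are fresh. Let $\mathcal R^*=\mathcal R_1^c$. Then $\mathcal R^*\models\mathcal R_1\models\mathcal R$.

Conversely, let $I$ be a model of $\mathcal F$ and $\mathcal R$ that contains neither $Q$ nor $c$. For each rule $(\exists)$ and each atom $r(x,y)$ of $I$, add a new element $u$ with $r_1(x,u)$ and $r_2(u,y)$. Add $B'(u)$ if $B(y)$ holds. The result is a model of $\mathcal R_1$. It is separated, because $r_1$ leads from old to new elements, $r_2$ leads from new to old ones, $B$ contains only old elements, and $B'$ contains only new ones. Proposition 1 gives a model of $\mathcal F$ and $\mathcal R^*$ without $Q$. □

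### 3.2 Simulating a Turing Machine

Let $M$ be a deterministic machine that accepts $L$, with transition function $\delta$ and blank $\square$. Its cells are numbered from $0$, and cell $0$ initially holds $\triangleright$. It starts on cell $1$ in state $s_0$, moves by $d\in\{-1,+1\}$ at every step, and never moves left from cell $0$. It accepts by entering $s_f$.

We create one element for each step of $M$. This element points to the most recent elements at the two adjacent positions. Three transitive predicates $p_0,p_1,p_2$ serve as pointers, with $p_j$ used for a neighbour at a position congruent to $j$. All position indices are taken modulo 3.

The atom $\mathit{sym}_{j,a}(x)$ says that $x$ is at position $j$ and holds the symbol $a$. The atom $\mathit{go}_{j,d,s}(z)$ says that $z$ is a step at position $j$, after which $M$ moves by $d$ and enters state $s$. Besides transitivity, the set $\mathcal R_M$ has the following rules, for all $j$ and $d$:

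- **(R1)** $\mathit{end}_j(x)\to p_{j+1}(x,y)\wedge\mathit{sym}_{j+1,\square}(y)\wedge\mathit{end}_{j+1}(y)$.
- **(R2)** $p_{j+d}(z,x)\to\mathit{from}_{j,d}(y,z)\wedge\mathit{over}_{j,d}(y,x)\wedge p_j(y,z)\wedge p_{j-d}(y,x)\wedge\mathit{next}(z,y)$.
- **(R3)** Whenever $\delta(s,a)=(s',a',d')$:
$$\mathit{from}_{j,d}(y,z)\wedge\mathit{go}_{j,d,s}(z)\wedge\mathit{over}_{j,d}(y,x)\wedge\mathit{sym}_{j+d,a}(x)\to\mathit{sym}_{j+d,a'}(y)\wedge\mathit{go}_{j+d,d',s'}(y).$$
- **(R4)** $\mathit{go}_{j,d,s_f}(y)\to\mathit{acc}(y)$ and $\mathit{next}(z,y)\wedge\mathit{acc}(y)\to\mathit{acc}(z)$.

Rule (R3) stands for four monadic rules. Two rules $(\exists)$ record the conditions on $z$ and $x$ in fresh unary predicates of $y$, and two rules $(\wedge)$ derive the head atoms. Rule (R2) fires on all pairs, and (R3) labels only those of its results that are steps of $M$.

For $w=w_1\cdots w_n$ and $w_0=\triangleright$, the fact base $\mathcal F_w$ has constants $e_0,\dots,e_n$. Its facts are $p_{i+1}(e_i,e_{i+1})$ for $i<n$, $\mathit{sym}_{i,w_i}(e_i)$ for $i\le n$, $\mathit{end}_n(e_n)$, and $\mathit{go}_{0,+1,s_0}(e_0)$.

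**Proposition 3.** *$\mathcal F_w,\mathcal R_M\models\mathit{acc}(e_0)$ iff $M$ accepts $w$.*

Theorem 1 follows from Propositions 2 and 3 by taking $\mathcal R_L=\mathcal R_M^*$. It can be sharpened as follows.

**Corollary 1.** *If the bound on arity is dropped, Theorem 1 holds with a rule set in which $c$ has exactly one occurrence.*

*Proof:* Let $\beta_i\to\gamma_i$ ($1\le i\le k$) be the rules that mention $c$. Each $\gamma_i$ has the form $t(x,c)$ or $t(c,x)$. Let $z$ and $v$ be new variables, and let $\vec y_i$ be the $k$-tuple with $z$ in position $i$ and $x$ elsewhere. Using fresh predicates $s$ and $s'$, replace the $i$th rule by
$$\beta_i\to s(x,\vec y_i),\qquad s'(x,\vec y_i,v)\to\gamma_i[v/c].$$
Add the single rule $s(x_0,\dots,x_k)\to s'(x_0,\dots,x_k,c)$.

The new rules entail the old ones. Conversely, a model of the old rules extends to a model of the new ones by choosing a new element for $z$ at each match of $\beta_i$. Indeed, the resulting $s'$-atom does not match $s'(x,\vec y_j,v)$ for $j\ne i$. □

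The constant also affects binary predicates, where safety is not an issue.

**Proposition 4.** *Atomic CQ entailment is PTime-hard in data complexity for a $c$-linear+trans rule set with only unary and binary predicates.*

*Proof:* Deciding whether a proposition follows from given propositions and clauses $y\wedge y'\Rightarrow x$ is PTime-hard [Cook, 1974]. Encode each clause by a constant $u$ with the facts $\mathit{left}(u,y)$, $\mathit{right}(u,y')$ and $\mathit{concl}(x,u)$. Put the given propositions in $T$. Let $\mathcal R$ consist of
$$\begin{array}{ll}\mathit{left}(u,y)\wedge T(y)\to T_1(u),&\mathit{right}(u,y)\wedge T(y)\to T_2(u),\\ T_1(u)\wedge T_2(u)\to T_3(u),&\mathit{concl}(x,u)\wedge T_3(u)\to T(x).\end{array}$$
In the least model, $T$ is the set of derivable propositions. This model is separated, so by Proposition 1 the set $\mathcal R^c$ entails the same facts $T(x)$ for propositions $x$. □

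## 4 Rewriting without the Safety Condition

From now on, rules contain no constant. Fix two constants $b$ and $e$. For a non-empty word $w=a_1\cdots a_n$ of binary predicates, the *path query* $Q_w$ is
$$a_1(b,x_1)\wedge a_2(x_1,x_2)\wedge\dots\wedge a_n(x_{n-1},e).$$

**Theorem 2.** *There are a linear+trans rule set $\mathcal R$ and a two-atom path query $Q_0$ with the following property. From an evaluator $E$ and a Turing machine $T$, one can compute a path query $Q$ with $O(|E|+|T|)$ atoms and a linear+trans set $\mathcal R'$ with $O(|E|+|T|)$ rules such that:*

1. *$\mathcal R$ and $\mathcal R'$ have arity at most three, and every path query has a Datalog rewriting w.r.t. each of them;*
2. *if $T$ halts on the empty input after $K$ steps, then $Q$ has no $E$-rewriting of length at most $K$ w.r.t. $\mathcal R$, and $Q_0$ has none w.r.t. $\mathcal R'$.*

Thus the shortest Datalog rewritings grow like the busy beaver function.

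**Corollary 2.** *(a) No algorithm computes, for every path query, a Datalog rewriting w.r.t. $\mathcal R$, or even an upper bound on the length of the shortest one. The same holds for $Q_0$ when the rule set is the input, and for $E$-rewritings with any evaluator $E$.*

*(b) No algorithm decides entailment of path queries under $\mathcal R$ using space polynomial in the data for each fixed query.*

*Proof:* A computable bound would bound the running time of every halting $T$, and so would decide the halting problem. This gives (a). An algorithm as in (b) would be an evaluator for which each path query is its own rewriting, contradicting (a). □

Part (b) holds although each individual path query has NL data complexity under $\mathcal R$, by Propositions 5 and 6 below.

### 4.1 Framework

A *word system* $\mathcal W$ has a finite alphabet, some of whose letters are *repeatable*, and finitely many *productions* $u\rightsquigarrow a$. Here $a$ is a letter and $u$ is a word with $1\le|u|\le 3$. A step $w\Rightarrow w'$ either replaces a factor $u$ by $a$ according to a production, or replaces a repeatable letter $a$ by $aa$.

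**Example 2.** Suppose that $a_1$ and $a_2$ are repeatable and $a_1a_2\rightsquigarrow a$. Then $a_1a_2\Rightarrow^*a_1a_1a_2a_2\Rightarrow a_1aa_2$. We also have $a_1a_2\Rightarrow a$. So a production can preserve the letters that it reads, but it cannot be forced to do so.

We can split a production $a_1a_2a_3\rightsquigarrow a$ into $a_1a_2\rightsquigarrow g$ and $ga_3\rightsquigarrow a$, where $g$ is fresh and not repeatable. Derivability between words over the original letters is unchanged, since the step that creates an occurrence of $g$ can be postponed until just before the step that removes it.

After splitting, we define the rule set $\mathcal R_{\mathcal W}$. Letters are binary predicates, and repeatable letters are transitive. A production $a_1\rightsquigarrow a$ gives the rule $a(x,y)\to a_1(x,y)$. A production $a_1a_2\rightsquigarrow a$ gives, for a fresh predicate $m$,
$$a(x,y)\to m(x,z,y),\qquad m(x,z,y)\to a_1(x,z),\qquad m(x,z,y)\to a_2(z,y).$$
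The last two rules are where safety can fail.

The *graph* of a set of atoms has an $a$-edge from $x$ to $y$ for each atom $a(x,y)$. For each atom $m(x,z,y)$, it has the corresponding $a_1$-edge from $x$ to $z$ and $a_2$-edge from $z$ to $y$.

**Proposition 5.** *$\mathcal F,\mathcal R_{\mathcal W}\models Q_w$ iff the graph of $\mathcal F$ has a walk from $b$ to $e$ whose label $w'$ satisfies $w\Rightarrow^*w'$.*

**Proposition 6.** *For every non-empty word $w$, the language $\{w'\mid w\Rightarrow^*w'\}$ is regular. Hence $Q_w$ has a Datalog rewriting w.r.t. $\mathcal R_{\mathcal W}$.*

### 4.2 Overview of the Construction

We first show that word systems simulate two-stack machines that may lose symbols (Section 5.1). We then build such a machine that measures the space $\sigma$ used by a Turing machine $U$ and outputs a number that can be as large as $\lfloor\log_2\sigma\rfloor$, but no larger (Section 5.2). This gives fact bases of size polynomial in $n$ that entail the query iff $2^n\le\sigma$.

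Because of the logarithm, $U$ has enough space to run all short candidate rewritings on these fact bases. It then chooses $\sigma$ so that all of them are wrong (Section 5.3).

## 5 Simulation Steps in Detail

### 5.1 Lossy Stacks

A *two-stack machine* has finitely many states, a stack alphabet $\Gamma$, and instructions $(s,\mathit{op},s')$. The operation $\mathit{op}$ is $\mathit{push}_i(a)$ or $\mathit{pop}_i(a)$, with $i\in\{1,2\}$ and $a\in\Gamma$. A configuration is a triple $(s,u,v)$, where the top of each stack is written last. In an *exact* run, $\mathit{pop}_i(a)$ removes an $a$ from the top of stack $i$. In a *lossy* run, it may first discard any number of symbols from the top of that stack.

The associated word system has the repeatable *left letters* $\Gamma\cup\{\alpha,\#\}$. Each has a barred copy, which is a repeatable *right letter*. States are non-repeatable letters. For a word $x$ of left letters, $\overline x$ is obtained by reversing $x$ and barring each letter. We set
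$$\langle a_1\cdots a_n\rangle=\alpha\,\#a_1\cdots\#a_n,\qquad\mathit{code}(s,u,v)=\langle u\rangle\,s\,\overline{\langle v\rangle}.$$

An instruction $(s,\mathit{pop}_1(a),s')$ gives the production $\#\,a\,s\rightsquigarrow s'$. An instruction $(s,\mathit{push}_1(a),s')$ has two fresh repeatable letters $t$ and $t'$. For all left letters $\ell$ and right letters $r$, it gives
$$s\rightsquigarrow t,\qquad\ell\,t\rightsquigarrow\#,\qquad\ell\,t\,r\rightsquigarrow t',\qquad\ell\,t'\rightsquigarrow a,\qquad\ell\,t'\,r\rightsquigarrow s'.$$
Instructions on stack 2 give the mirror images of these productions.

Let $C_0$ be an initial configuration with state $s_0$, and take $w_0=\mathit{code}(C_0)$. If both stacks of $C_0$ are empty, we may instead take $w_0=\alpha\overline\alpha$ and add the *start production* $\alpha\overline\alpha\rightsquigarrow s_0$.

**Proposition 7.** *With either choice of $w_0$:*

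*(a) if an exact run leads from $C_0$ to $C$, then $w_0\Rightarrow^*\mathit{code}(C)$;*

*(b) if $w_0\Rightarrow^*\mathit{code}(s,u,v)$, then a lossy run leads from $C_0$ to some $(s,u',v')$ such that $u$ is a (scattered) subword of $u'$.*

### 5.2 Measuring Space

Let $U$ be a deterministic one-tape machine. Its tape holds a word $\pi\in\triangleright\{0,1\}^*$, followed by blank work cells, and it starts on $\triangleright$. We call $\triangleright,0,1$ *program symbols*, and the other tape symbols, including $\square$, *work symbols*. No transition changes a program symbol or writes one over a work symbol. Let $\sigma(\pi)$ be the number of work cells that $U$ scans.

We define a two-stack machine $\mathcal N$ over the tape symbols and two further symbols $\bot$ and $o$. Each stack has $\bot$ at the bottom. To *test* for a symbol, $\mathcal N$ pops it and pushes it back. The symbol $\bot$ is popped only in tests.

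The tape of $U$ is stack 1 followed by the reverse of stack 2, with the head on top of stack 2. To simulate a step, $\mathcal N$ pops the scanned symbol from stack 2. For a right move, it pushes the written symbol on stack 1. For a left move, it pushes that symbol on stack 2 and then moves one symbol from stack 1 to stack 2.

The machine starts in Step 1 with stacks $\bot$ and $\bot\pi^{\mathrm{rev}}$, so there are no work cells yet.

**Step 1 (Simulate)** Simulate $U$ from its initial state. If $U$ halts, go to Step 3. If $U$ must scan a cell and a test finds $\bot$ on stack 2, push $\square$ on stack 2 and go to Step 2. We call this an *overflow*.

**Step 2 (Restart)** Move symbols from stack 1 to stack 2, turning work symbols into $\square$, until a test finds $\bot$ on stack 1. Go to Step 1.

**Step 3 (Prepare)** Empty stack 1 as in Step 2. Then move program symbols from stack 2 to stack 1 until a test finds a work symbol on stack 2.

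**Step 4 (Halve)** Perform any number of rounds, each consisting of the following actions:

- push $o$ on stack 1;
- one or more times, pop two work symbols from stack 2 and push $\square$ on stack 1;
- optionally pop one more work symbol from stack 2, then test for $\bot$ on stack 2;
- move work symbols from stack 1 to stack 2 until a test finds $o$ on stack 1.

**Step 5 (Stop)** Pop work symbols from stack 2 until a test finds $\bot$. Stop in state $s_f$.

**Proposition 8.** *Suppose that $U$ halts on $\pi$ and $\sigma(\pi)\ge1$.*

*(a) If $2^n\le\sigma(\pi)$, then an exact run of $\mathcal N$ reaches $(s_f,\bot\pi o^n,\bot)$.*

*(b) If a lossy run reaches $(s_f,u,v)$ and $\pi o^n$ is a subword of $u$, then $2^n\le\sigma(\pi)$.*

Let $\mathcal R$ be the rule set of the word system of $\mathcal N$. It does not depend on $\pi$. Let $Q^\pi$ be the path query of the code of the initial configuration.

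Let $\mathcal N_\pi$ start with empty stacks, build that initial configuration by pushes, and continue as $\mathcal N$. Let $\mathcal R^\pi$ be the rule set of its word system, with the start production. It has $O(|\pi|)$ rules. Put
$$Q_0=\alpha(b,x)\wedge\overline\alpha(x,e).$$

Finally, let $\mathcal F_{\pi,n}$ be a simple path from $b$ to $e$ labelled by $\mathit{code}(s_f,\bot\pi o^n,\bot)$. The few predicates that occur in it can be named independently of $U$. Under the hypothesis of Proposition 8, Propositions 5, 7 and 8 give
$$\mathcal F_{\pi,n},\mathcal R\models Q^\pi\iff\mathcal F_{\pi,n},\mathcal R^\pi\models Q_0\iff 2^n\le\sigma(\pi).\tag{3}$$

### 5.3 Diagonalization

*Proof of Theorem 2:* We now choose $U$. Its input $\pi$ encodes $E$ and $T$ and has length $O(|E|+|T|)$. Throughout its run, $U$ keeps the number of scanned work cells in binary on a separate track.

First, $U$ runs $T$ on the empty input. If $T$ halts after $K$ steps, let $J$ be the number of binary strings of length at most $K$. Then $U$ performs the following stage for $m=1,2,\dots$

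1. Run $E$ on $(\Pi,\mathcal F_{\pi,n})$ for each of these strings $\Pi$ and each $n\in\{m,\dots,m+J+1\}$.
2. Say that $\Pi$ *matches* $\theta\in\{m,\dots,m+J\}$ if, in this range of $n$, the evaluator accepts exactly when $n\le\theta$. Each string matches at most one of the $J+1$ values. Let $\theta$ be the least unmatched value.
3. If at most $2^m$ work cells have been scanned so far, scan new cells until there are exactly $2^\theta$, and halt. Otherwise go to the next stage.

The comparisons in item 3 use only the binary counter and the stored values of $m$ and $\theta$, so they can be made on extra tracks within the scanned cells.

Suppose that $T$ halts. For fixed $\pi$, only finitely many strings $\Pi$ are considered, and $\mathcal F_{\pi,n}$ has size polynomial in $n$. The space used up to stage $m$ is therefore polynomial in $m$. Hence $U$ halts at some stage, with $\sigma(\pi)=2^\theta$.

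Take $Q=Q^\pi$ and $\mathcal R'=\mathcal R^\pi$. By (3), both entailments hold on $\mathcal F_{\pi,n}$ exactly when $n\le\theta$. An $E$-rewriting of length at most $K$ for either of them would match $\theta$ at the last stage, which is impossible. This proves Point 2. Point 1 follows from the construction and Proposition 6. □

## 6 Conclusion

We have shown that the rewriting theorem of Baget et al. cannot be extended in either of two natural directions. With one constant in rule heads, atomic CQ entailment is undecidable for a fixed rule set of arity three. Without constants but also without safety, no terminating rewriting algorithm exists for two-atom queries and arity three. In both theorems, ternary predicates serve only to express conjunctive heads, so the results also hold for binary predicates when such heads are allowed.

Theorem 2 concerns rewriting, and does not say that CQ entailment is undecidable for constant-free rules. We have also not minimized the number of transitive predicates in our fixed rule sets. It would be interesting to know the least number for which each theorem holds.

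## Appendix

### Proof of Proposition 3

**Nodes.** We use a node $e_i$ for each cell $i\ge0$, at position $i$ and holding the initial symbol of that cell. We also use a node $v_t$ for each step $t\ge1$ of the run. Its position is the cell scanned at that step, and it holds the symbol written. We put $v_0=e_0$, and regard it as a step that moves right into state $s_0$.

Each node has a neighbour $\mathit{nb}_d$ in each direction, possibly $\mathit{nil}$. We set $\mathit{nb}_{+1}(e_i)=e_{i+1}$ and $\mathit{nb}_{-1}(e_i)=\mathit{nil}$. For $t\ge1$, let $i=\mathit{pos}(v_t)+d$. Then $\mathit{nb}_d(v_t)$ is the latest $v_{t'}$ with $t'<t$ at position $i$. If there is none, it is $e_i$, or $\mathit{nil}$ when $i=-1$.

Suppose that $z=v_t$ moves by $d$, and let $x=\mathit{nb}_d(z)$. Then $x$ holds the symbol that $M$ scans next. If $y=v_{t+1}$ exists, then
$$\mathit{pos}(y)=\mathit{pos}(x),\qquad\mathit{nb}_{-d}(y)=z,\qquad\mathit{nb}_d(y)=\mathit{nb}_d(x).\tag{4}$$
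Only the last equality needs an argument. If $x$ is a step, the head has stayed on the side of $z$ since that step, so it has not visited position $\mathit{pos}(x)+d$ in the meantime. Otherwise $x=e_i$ for an unvisited cell $i$. Then $d=+1$, cell $i+1$ is also unvisited, and both sides equal $e_{i+1}$.

The *labels* of a node are the $\mathit{sym}$-atom that describes it and, for a step, the $\mathit{go}$-atom that describes it.

**(⇐)** Let $I$ be a model of $\mathcal F_w$ and $\mathcal R_M$. We construct a map $h$ from nodes to elements of $I$ that preserves labels and satisfies
$$p_{\mathit{pos}(x)+d}\big(h(x),h(\mathit{nb}_d(x))\big)\quad\text{whenever }\mathit{nb}_d(x)\neq\mathit{nil}.$$
For the nodes $e_i$, use $\mathcal F_w$ and (R1).

Now let $z,x,y$ be as in (4), with $j=\mathit{pos}(z)$. Apply (R2) to $p_{j+d}(h(z),h(x))$, and let $h(y)$ be a witness. Rule (R3) gives it the labels of $y$. The atom $p_j(h(y),h(z))$ is the required pointer in direction $-d$. Since $j-d\equiv j+2d$, the atom $p_{j-d}(h(y),h(x))$ composes by transitivity with the pointer of $x$ in direction $d$, if there is one. By (4), this gives the other required pointer.

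We also obtain $\mathit{next}(h(v_t),h(v_{t+1}))$ for all steps. If $M$ accepts, (R4) therefore yields $\mathit{acc}(e_0)$.

**(⇒)** Suppose that $M$ does not accept. We build a model in which $\mathit{acc}$ is empty. Start with the nodes, their labels, and $\mathit{end}_i(e_i)$ for $i\ge|w|$. For $d\in\{-1,+1\}$, let $p_{\mathit{pos}(x)+d}(x,x')$ hold iff
$$x'=\mathit{nb}_d(x),\qquad\text{or}\qquad\mathit{pos}(x')=\mathit{pos}(x)\text{ and }\mathit{nb}_d(x')=\mathit{nb}_d(x).$$
Each $p_k$ is transitive. Indeed, in the first case $x'$ has no outgoing $p_k$-edge, and in the second it has the same $p_k$-successors as $x$.

For each triple $z,x,y$ as in (4), with $j=\mathit{pos}(z)$, add $\mathit{from}_{j,d}(y,z)$, $\mathit{over}_{j,d}(y,x)$ and $\mathit{next}(z,y)$. By (4), $y$ is then a witness for (R2), with indices $j$ and $d$, on the pair $(z,x)$. The structure contains $\mathcal F_w$ and satisfies (R1), (R3) and (R4).

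It remains to satisfy (R2). In a fair order, take each match of its body that has no witness, add a fresh unlabelled element $y$ with the head atoms, and close under transitivity. At that moment $y$ has no incoming $p_k$-edge, so all new $p_k$-atoms start in $y$. Hence the $p_k$-atoms between nodes never change.

Only (R3) could now fail, and only at a fresh $y$. This element has exactly one $\mathit{from}$-atom and one $\mathit{over}$-atom, which come from the atom $p_{j+d}(z,x)$ for which it was created. Suppose that they extend to a match of the body of (R3). Then $z$ is a step $v_t$ at a position congruent to $j$ that moves by $d$ into state $s$. Also, $x$ is a node holding $a$ at a position congruent to $j+d$. As the two positions differ, $x=\mathit{nb}_d(z)$. Since $\delta(s,a)$ is defined, $v_{t+1}$ exists and was already a witness. This contradicts the creation of $y$. □

### Proof of Proposition 5

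If $w_1\Rightarrow w_2$, then $Q_{w_2}$ and $\mathcal R_{\mathcal W}$ entail $Q_{w_1}$. Moreover, every edge in the graph of $\mathcal F$ is entailed. This proves one direction.

For the other, let $\mathcal F=\mathcal F_0\subseteq\mathcal F_1\subseteq\cdots$ be a chase sequence with one rule application per stage. It suffices to turn a walk from $b$ to $e$ in the graph of $\mathcal F_{i+1}$, with label $w_1$, into such a walk in the graph of $\mathcal F_i$ with a label $w_2$ such that $w_1\Rightarrow^*w_2$. There are four cases.

- A rule with body $m(x,z,y)$ does not change the graph.
- For a transitivity rule, replace each use of the new edge by the two edges that produced it.
- For a rule $a(x,y)\to a_1(x,y)$, replace each use of the new edge by the $a$-edge.
- A rule $a(x,y)\to m(x,z,y)$ creates an element $z$ with exactly one incoming and one outgoing edge. Since $z$ is neither $b$ nor $e$, each visit to $z$ uses these two edges in succession. Replace them by the $a$-edge.

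Each replacement changes the label by one step of $\mathcal W$. □

### Proof of Proposition 6

Let $L_w=\{w'\mid w\Rightarrow^*w'\}$. Call a word with some marked positions *robust* if every word obtained from it by deleting zero or more unmarked letters belongs to $L_w$, once the marks are erased.

We claim that each word of $L_w$ has a robust marking with at most $|w|$ marks. In $w$ itself, mark every position. When a letter is repeated, mark the first copy if the letter was marked. A deletion in the new word keeps zero, one or two copies. It is obtained from the old word by, respectively, deleting the letter (which was then unmarked), keeping it, or keeping and repeating it.

When $u\rightsquigarrow a$ is applied, mark $a$ if some letter of $u$ was marked. A deletion that keeps $a$ is derived from the corresponding deletion that keeps all of $u$. If $a$ is deleted, then $u$ was unmarked and can be deleted instead. This proves the claim.

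Let $Y_k$ be the set of robust words with exactly $k$ marks. It is closed under deleting unmarked letters. So it equals the intersection of its subword closure with the set of words having exactly $k$ marks. By Higman's lemma [1952], every subword-closed language is regular, and hence $Y_k$ is regular. Erasing the marks in $\bigcup_{k\le|w|}Y_k$ gives $L_w$, which is therefore regular.

By Proposition 5, a Datalog program that runs an automaton for $L_w$ along the graph of $\mathcal F$, from $b$ to $e$, is a rewriting of $Q_w$. □

### Proof of Proposition 7

**(a)** A pop is simulated by its production. For a push on stack 1, rewrite $s$ into $t$ and repeat it. Turn the first copy into $\#$ and the second into $t'$. Repeat $t'$, and turn its two copies into $a$ and $s'$. Before each production, repeat the adjacent left and right letters that it consumes. Such letters exist because of $\alpha$ and $\overline\alpha$. Stack 2 is symmetric. With the start production, we begin with $\alpha\overline\alpha\Rightarrow^*\alpha\alpha\overline\alpha\,\overline\alpha\Rightarrow\alpha s_0\overline\alpha$.

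**(b)** For $u=a_1\cdots a_n$, let
$$\mathit{Fit}(u)=\alpha^*\,\#^*\,a_1^*\,\#^*\cdots a_n^*\,\#^*.$$
This language is closed under taking prefixes, repeating a letter, and appending $\#$. The language $\mathit{Fit}(u)a^*$ is closed under the first two operations and is contained in $\mathit{Fit}(ua)$.

Call a word $x\,y\,\overline{x'}$ *good* if one of the following cases holds for some configuration $(s,u,v)$ reachable by a lossy run. In the last two cases, $t$ and $t'$ are the letters of an instruction $(s,\mathit{push}_1(a),s')$.

1. $y$ is empty or $y=s$, with $x\in\mathit{Fit}(u)$ and $x'\in\mathit{Fit}(v)$.
2. $y\in t^+$, with $x\in\mathit{Fit}(u)$ and $x'\in\mathit{Fit}(v)$.
3. $y\in(t')^+$, with $x\in\mathit{Fit}(u)a^*$ and $x'\in\mathit{Fit}(v)$.

We also allow the mirror images of Cases 2 and 3 for stack 2. The word $w_0$ is good, and repeating a letter preserves each case. We check that productions preserve goodness. By symmetry, it suffices to consider stack 1.

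*Case 1, $y$ empty.* Only the start production can apply, and only if $x,x'\in\alpha^+$. The result is in Case 1 for $C_0$.

*Case 1, $y=s$.* A production $s\rightsquigarrow t$ leads to Case 2. For a pop, write $x=x_0\#a$ and $u=a_1\cdots a_n$. The last letter of $x$ is matched in some block $a_i^*$ with $a_i=a$, and the preceding $\#$ is matched in an earlier block. Hence $x_0\in\mathit{Fit}(a_1\cdots a_{i-1})$. A lossy pop reaches $(s',a_1\cdots a_{i-1},v)$, so we are again in Case 1.

*Case 2.* The production $\ell t\rightsquigarrow\#$ keeps $x$ in $\mathit{Fit}(u)$. It leads to Case 2, or to Case 1 if $y$ becomes empty. The production $\ell tr\rightsquigarrow t'$ requires $y=t$. It shortens $x$ and $x'$ and leads to Case 3.

*Case 3.* The production $\ell t'\rightsquigarrow a$ keeps $x$ in $\mathit{Fit}(u)a^*$. The production $\ell t'r\rightsquigarrow s'$ requires $y=t'$, and it shortens $x$ and $x'$. We either remain in Case 3 or arrive in Case 1 for the reachable configuration $(s',ua,v)$.

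Thus every derivable word is good. If $\mathit{code}(s,u,v)$ is good, it falls under Case 1 for a reachable $(s,u',v')$ with $\langle u\rangle\in\mathit{Fit}(u')$. Consecutive symbols of $u$ are separated by $\#$ in $\langle u\rangle$, so they are matched in different blocks. Hence $u$ is a subword of $u'$. □

### Proof of Proposition 8

Write $\sigma=\sigma(\pi)$.

**(a)** In an exact run, each pass through Step 1 with fewer than $\sigma$ work cells overflows and adds one cell. The pass with $\sigma$ cells reaches Step 3, which puts $\pi$ on stack 1. After $i$ rounds of Step 4, there are $\lfloor\sigma/2^i\rfloor$ work symbols. So $n$ rounds are possible when $2^n\le\sigma$, and Step 5 then gives the required configuration.

**(b)** The machine moves program symbols but never creates them. Since $\pi$ is a subword of $u$, none of them is ever discarded. The symbol $\bot$ is never discarded either, and a test for $\bot$ leaves nothing else on the tested stack. Consequently, each pass through Step 1 starts with the head on $\triangleright$ and with tape $\pi\square^k$ for some $k$.

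We show by induction that $k\le\sigma$. The number of work symbols increases only at an overflow, and then by one. So the bound is preserved if $k<\sigma$. Suppose that $k=\sigma$. As long as nothing is discarded, the pass follows the true run of $U$, which never scans work cell $\sigma+1$. An overflow therefore requires that a work symbol has been discarded, at the latest during the test for $\bot$. After the push there are again at most $\sigma$ work symbols.

Hence Step 4 starts with at most $\sigma$ work symbols, none of them on stack 1. During a round, work symbols are pushed on stack 1 only above all occurrences of $o$, so the final test leaves none of them there. Every round thus starts with all work symbols on stack 2.

If a round starts with $k$ work symbols, then $k\ge2$. At most $k/2$ of them remain after its test for $\bot$. As $u$ contains at least $n$ symbols $o$, at least $n$ rounds were completed. Therefore $2^n\le\sigma$. □
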